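# Learned Coordinates Meet Liouville's Theorem: The Exact $L^p$ Approximation Error of Hamiltonian Neural Networks with Coordinate Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are not given in canonical coordinates, a Hamiltonian neural network can be combined with a learned coordinate transformation. This model is known to approximate every system that is Hamiltonian in some coordinates. We determine everything that it approximates in $L^p$ on a ball, for $1\le p<\infty$ and networks of unrestricted size. If the Jacobian determinant of the transformation varies by a factor of at most $\kappa$, the limits are exactly the vector fields with an invariant density between $1$ and $\kappa$. The main step shows that, in dimension at least four, every incompressible vector field is an $L^p$ limit of uniform translations written in volume-preserving coordinates. For $1<p<\infty$, we derive an exact formula for the best error on every target. The worst relative mean squared error is $4\kappa/(\kappa+1)^2$, so without a bound on $\kappa$ the model approximates every vector field. We also show that a bound on the condition number preserves the Hamiltonian structure, and that the approximation theorem fails in the uniform norm.

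## 1 Introduction

Hamiltonian neural networks (HNNs; Greydanus et al. 2019) learn an energy function and predict the dynamics from the Hamilton equation. They require canonical coordinates, which are often unknown. Chen, Matsubara, and Yaguchi (2022) therefore studied the model

$$
\frac{\mathrm dx}{\mathrm dt}=X_{u,H}(x):=(Du)^{-1}\,S\,(Du)^{-\top}\nabla H,\qquad S=\begin{pmatrix}O&I\\-I&O\end{pmatrix}. \tag{1}
$$

Here $x\in\mathbb R^N$, $N=2M$, and both the transformation $u$ and the energy $H$ are neural networks. They showed that (1) conserves $H$. They also proved a universal approximation theorem in $L^2$ (their Theorem 6) for targets that have the form (1) with a diffeomorphism $u$.

In this paper, we ask how far the assumption on the target can be weakened. Equivalently, we ask what a small loss reveals about the system that generated the data. Every model (1) has a first integral and an invariant symplectic form, so one might expect a good fit to indicate that the target has them too.

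The answer depends on how $u$ is constrained. If only the variation of $\det Du$ is bounded, then Liouville's theorem is the only restriction that passes to the limit. For example, with two or more degrees of freedom, volume-preserving coordinates suffice to fit every incompressible flow, even if the energy is simply one of the learned coordinates.

The main contributions are as follows. All statements concern a ball in $\mathbb R^{2M}$.

1. **A complete description of the $L^p$ closure of (1), for $1\le p<\infty$ and each bound on the volume distortion (Theorems 2 and 3).**
2. **An exact formula for the best $L^p$ error on every target, for $1<p<\infty$, with the sharp worst-case constant (Theorem 4 and Corollary 1).**
3. **Lower bounds showing that these results fail under a bound on the condition number, and in the uniform norm (Theorems 5 and 6).**

## 2 Related work

Jin et al. (2020) learn coordinates with invertible networks, including volume-preserving ones. Chen, Matsubara, and Yaguchi (2021) learn the symplectic form directly. Gruver et al. (2022) question, on experimental grounds, how much HNNs gain from their conservation laws.

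The approximation theorems that we know for such models assume that the target has the structure of the model. Theorem 6 of Chen et al. (2022) is the closest result, and Tapley (2024) treats symplectic maps. Other theorems reach larger classes by composing many different layers (Zhu, Jin, and Tang 2022) or by reading off only part of the state (Zakwan et al. 2023). Brenier and Gangbo (2003) and Teshima et al. (2020) approximate the values of a map by invertible maps, which gives no control of the derivative in (1). Our results differ in that (i) the target is arbitrary, (ii) the model is a single autonomous equation on the original space, and (iii) the best error is computed exactly.

By the flow-box theorem, every smooth vector field in even dimension is Hamiltonian near a point where it does not vanish. The global problem is known as Hamiltonization (Perlick 1992). We solve an approximate global version of it. As far as we know, Theorems 2–4 are new.

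Several ideas in the proofs are classical. Following long orbits and reconnecting their ends goes back to Rokhlin's lemma, Oxtoby and Ulam (1941), and Anosov and Katok (1970). Lemma 2 is a weak form of the genericity results of Robinson (1970). The oscillating layers in Lemma 7 are the laminates of Tartar (1979). Theorems 5 and 6 are applications of the weak continuity of minors (Ball 1977) and of the Conley index (Conley 1978).

## 3 Brief introduction to the model and its invariant density

Let $\Omega\subset\mathbb R^N$ be the open unit ball, and write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

**Definition 1.** A *model* is a pair of smooth maps $u:\overline\Omega\to\mathbb R^N$ and $H:\overline\Omega\to\mathbb R$ with $\det Du\ne0$. Its *volume distortion* is $\max|\det Du|/\min|\det Du|$. For $\kappa\ge1$, the set $\mathcal M_\kappa$ consists of the fields $X_{u,H}$ of all models with volume distortion at most $\kappa$.

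Replacing $(u,H)$ by $(\lambda u,\lambda^2H)$ does not change (1). Hence a bound on $(Du)^{-1}$ alone is no restriction, whereas the volume distortion does not depend on this scaling.

**Definition 2.** The set $\mathcal L_\kappa$ consists of the fields $X\in L^p(\Omega;\mathbb R^N)$ for which there is a measurable function $\rho$ with

$$1\le\rho\le\kappa,\qquad \operatorname{div}(\rho X)=0\ \text{ in the sense of distributions on }\Omega .$$

No boundary condition is imposed.

For any smooth map $\Psi$ and vector field $V$, the Piola identity reads

$$
\operatorname{div}\big(\operatorname{adj}(D\Psi)\,V\circ\Psi\big)=\det(D\Psi)\,(\operatorname{div}V)\circ\Psi, \tag{2}
$$

where $\operatorname{adj}$ denotes the adjugate matrix.

**Lemma 1 (Liouville).** *$\mathcal M_\kappa\subset\mathcal L_\kappa$.*

*Proof.* Locally $H=h\circ u$, so $\det(Du)X_{u,H}=\operatorname{adj}(Du)(S\nabla h)\circ u$. This field is divergence-free by (2). Take $\rho=|\det Du|/\min|\det Du|$. ∎

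We pass from smooth models to networks with the following result.

**Theorem 1 (Hornik 1991).** *On a compact subset of $\mathbb R^N$, every smooth map on $\mathbb R^N$ is approximated in $C^1$ by $\tanh$ networks with one hidden layer.*

## 4 Main Results

### 4.1 Approximation Properties of HNNs with Learned Coordinates

If $H$ is the coordinate $u_{M+1}$, then $X_{u,H}=(Du)^{-1}e_1$. In the learned coordinates, this is a translation at unit speed. The next theorem shows that these models already suffice.

**Theorem 2.** *Let $N\ge4$ and $1\le p<\infty$. Let $Y$ be a smooth divergence-free field on a neighborhood of $\overline\Omega$, and let $\rho$ be smooth and positive on $\overline\Omega$. For every $\varepsilon>0$, there is a smooth embedding $u:\overline\Omega\to\mathbb R^N$ with*

$$\det Du=\rho,\qquad \big\|Y/\rho-(Du)^{-1}e_1\big\|_p<\varepsilon .$$

The proof has three steps. First, we find small balls that meet most orbits and whose total cross-section is small. Second, we connect each ball to the exterior by a thin channel, so that most orbits leave $\Omega$ while the field changes only on a set of small volume. Third, we collect these orbits into finitely many tubes, which can be straightened because arcs do not knot in dimension $N\ge4$. The details are in Appendix A.

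**Theorem 3.** *Let $M\ge1$, $1\le p<\infty$, and $\kappa\ge1$. The closure of $\mathcal M_\kappa$ in $L^p$ is $\mathcal L_\kappa$. The closure is unchanged if we impose any or all of the following:*

1. *$u$ is an embedding;*
2. *$H=u_{M+1}$, provided that $M\ge2$;*
3. *$u$ and $H$ are $\tanh$ networks with one hidden layer, provided that $\kappa>1$.*

*Proof.* Suppose that $X_n\in\mathcal M_\kappa$ converges to $X$ in $L^p$. Along a subsequence, the densities $\rho_n$ of Lemma 1 converge weakly-$*$ to some $\rho$ with $1\le\rho\le\kappa$. Then $\rho_nX_n\to\rho X$ as distributions, so $X\in\mathcal L_\kappa$.

Conversely, let $X\in\mathcal L_\kappa$ and $Y=\rho X$. Dilate $Y$ and $\rho$ slightly and mollify them. This gives smooth $Y_n$ and $\rho_n$ near $\overline\Omega$ with $\operatorname{div}Y_n=0$ and $1\le\rho_n\le\kappa$. Since $Y_n\to Y$ in $L^p$ and $\rho_n\to\rho$ in measure, $Y_n/\rho_n\to X$ in $L^p$. So we may assume that $Y$ and $\rho$ are smooth.

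For $M\ge2$, apply Theorem 2. For $M=1$, write $Y=S\nabla H$ and put

$$u(x)=\Big(\int_0^{x_1}\rho(s,x_2)\,\mathrm ds,\ x_2\Big).$$

This is an embedding with $\det Du=\rho$. Every invertible $2\times2$ matrix $A$ satisfies $A^{-1}SA^{-\top}=S/\det A$, so $X_{u,H}=Y/\rho$.

If $\kappa>1$, first replace $\rho$ by $1+(1-s)(\rho-1)$ with small $s>0$. The volume distortion is then strictly less than $\kappa$. This property and being an embedding are open in $C^1$, and $X_{u,H}$ depends continuously on $(u,H)\in C^1$. Theorem 1 completes the proof. ∎

**Remark 1.** For fixed $\kappa$, predictions over a finite time converge as well. Let $X$ be $L$-Lipschitz and $X'\in\mathcal M_\kappa$. The flow of $X'$ has Jacobian at least $1/\kappa$. By Gronwall's inequality, the largest distance between the two orbits of $x$, up to time $T$ or the first exit from $\Omega$, has integral over $x$ at most $\kappa Te^{LT}\|X-X'\|_1$.

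### 4.2 Exact Approximation Error

We next consider targets outside $\mathcal L_\kappa$. Let $1<p<\infty$ and $q=p/(p-1)$.

**Theorem 4.** *For every $M\ge1$, $\kappa\ge1$, and $X\in L^p(\Omega;\mathbb R^N)$,*

$$
\inf_{X'\in\mathcal M_\kappa}\|X-X'\|_p^p=\sup_{f\in W_0^{1,q}(\Omega)}\int_\Omega\ \min_{\rho\in\{1,\kappa\}}\Big(p\rho\,X\cdot\nabla f-(p-1)\rho^q|\nabla f|^q\Big)\,\mathrm dx. \tag{3}
$$

The matrix $S$ does not appear on the right-hand side. For $p=2$ and $\kappa=1$, the best squared error is $\|\operatorname{div}X\|_{H^{-1}}^2$, where $H_0^1$ carries the norm $\|\nabla f\|_2$.

To state the worst case, put

$$c_p(\kappa)=\min_{0\le\theta\le1}\frac{1-\theta+\theta\kappa}{(1-\theta+\theta\kappa^q)^{1/q}} .$$

**Corollary 1.** *For every $X\in L^p(\Omega;\mathbb R^N)$,*

$$\inf_{X'\in\mathcal M_\kappa}\|X-X'\|_p\le c_p(\kappa)\,\|X\|_p,$$

*and equality holds for $X(x)=-x$. Moreover,*

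$$\kappa^{-1/p}\le c_p(\kappa)\le2\kappa^{-1/p},\qquad c_2(\kappa)^2=\frac{4\kappa}{(\kappa+1)^2}.$$

*In particular, the fields (1) with $\tanh$ networks and injective $u$ are dense in $L^p(\Omega;\mathbb R^N)$.*

The constant $c_2(\kappa)^2$ is the one in Kantorovich's inequality. The proofs are in Appendix B.

**Remark 2.** On a compact phase space $K$, extend the target by zero to a ball containing $K$. Corollary 1 then shows that, for $\tanh$ networks, the $L^2$ conclusion of Theorem 6 in Chen et al. (2022) holds for every square-integrable target.

**Example: Learning a sink.** The system $\dot x=-x$ has no nonconstant continuous first integral. Nevertheless, the energy-conserving model (1) fits it with relative mean squared error below $1\%$ exactly when $4\kappa/(\kappa+1)^2<0.01$. The threshold is $\kappa\approx398$ in every even dimension.

### 4.3 Lower Bounds

The symplectic structure does survive if the whole Jacobian matrix is controlled. Let $\mathcal C_\Lambda$ be the set of fields of models with

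$$|v|\le|Du(x)v|\le\Lambda|v|\qquad\text{for all }x\text{ and }v .$$

**Theorem 5.** *Let $1\le p<\infty$ and $\Lambda\ge1$. Every $L^p$ limit of fields in $\mathcal C_\Lambda$ equals $X_{u,H}$ almost everywhere, for a Lipschitz map $u$ with $|\det Du|\ge1$ and some $H\in W^{1,p}(\Omega)$. For $M\ge2$, the field*

$$X(x)=\big((N-1)x_1,-x_2,\dots,-x_N\big)$$

*has positive distance from every $\mathcal C_\Lambda$, although it lies in the closure of $\mathcal M_1$.*

The restriction $p<\infty$ is also necessary. The next bound covers the dissipative energy-based models of Chen et al. (2022) as well, in any coordinates.

**Theorem 6.** *Let $X$ be a smooth field with a hyperbolic periodic orbit in $\Omega$. There is $\delta>0$ such that*

$$\|X-G\nabla H\|_\infty\ge\delta$$

*for every smooth $H$ and every smooth matrix field $G$ with $v^\top G(x)v\le0$ for all $x$ and $v$. For $M\ge2$, there are divergence-free fields $X$ with such an orbit.*

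The proofs are in Appendix C.

### 4.4 Invariant Tori of HNNs with Learned Coordinates

Chen et al. (2022) use a small loss to study the persistence of invariant tori for HNNs in fixed coordinates. With learned coordinates, a small loss and small volume distortion do not guarantee any invariant set.

**Corollary 2.** *Let $M\ge2$ and $1\le p<\infty$. Let $X\in L^p$ be divergence-free; for example, $X$ may be a smooth integrable Hamiltonian field. For every $\varepsilon>0$, there is a model with $\det Du=1$ and $\|X-X_{u,H}\|_p<\varepsilon$ all of whose orbits leave $\overline\Omega$. For every $\kappa>1$, there is such a $\tanh$ network model with volume distortion at most $\kappa$ in place of $\det Du=1$.*

*Proof.* Follow the proof of Theorem 3 with $\rho=1$ and $H=u_{M+1}$. The function $u_1$ is bounded on $\overline\Omega$ and increases at unit speed along every orbit. ∎

## 5 Concluding Remarks

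We determined the $L^p$ closure of HNNs with coordinate transformations on a ball, and their exact approximation error for $1<p<\infty$. With a bound on the condition number, the limits remain Hamiltonian in Lipschitz coordinates. With a bound on the volume distortion, they retain only an invariant density. Without either bound, every vector field is a limit.

Our constructions give no estimate of the network size, and they do not show that training finds these models. The dependence of the distance in Theorem 5 on $\Lambda$, and the closure in the uniform norm, remain to be determined.

## References

- Anosov, D. V.; and Katok, A. B. 1970. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.* 23.
- Ball, J. M. 1977. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.* 63.
- Brenier, Y.; and Gangbo, W. 2003. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Differential Equations* 16.
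- Chen, Y.; Matsubara, T.; and Yaguchi, T. 2021. Neural symplectic form: Learning Hamiltonian equations on general coordinate systems. *NeurIPS*.
- Chen, Y.; Matsubara, T.; and Yaguchi, T. 2022. KAM theory meets statistical learning theory: Hamiltonian neural networks with non-zero training loss. *AAAI*. arXiv:2102.11923.
- Conley, C. 1978. *Isolated Invariant Sets and the Morse Index*. AMS.
- Greydanus, S.; Dzamba, M.; and Yosinski, J. 2019. Hamiltonian neural networks. *NeurIPS*.
- Gruver, N.; Finzi, M.; Stanton, S.; and Wilson, A. G. 2022. Deconstructing the inductive biases of Hamiltonian neural networks. *ICLR*.
- Hirsch, M. W. 1976. *Differential Topology*. Springer.
- Hornik, K. 1991. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- Jin, P.; Zhang, Z.; Kevrekidis, I. G.; and Karniadakis, G. E. 2020. Learning Poisson systems and trajectories of autonomous systems via Poisson neural networks. arXiv preprint.
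- Oxtoby, J. C.; and Ulam, S. M. 1941. Measure-preserving homeomorphisms and metrical transitivity. *Ann. of Math.* 42.
- Perlick, V. 1992. The Hamiltonization problem from a global viewpoint. *J. Math. Phys.* 33.
- Robinson, R. C. 1970. Generic properties of conservative systems. *Amer. J. Math.* 92.
- Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* 8.
- Tapley, B. K. 2024. Symplectic neural networks based on dynamical systems. arXiv:2408.09821.
- Tartar, L. 1979. Compensated compactness and applications to partial differential equations. *Heriot-Watt Symposium IV*.
- Teshima, T.; Ishikawa, I.; Tojo, K.; Oono, K.; Ikeda, M.; and Sugiyama, M. 2020. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*.
- Zakwan, M.; d'Angelo, M.; and Ferrari-Trecate, G. 2023. Universal approximation property of Hamiltonian deep neural networks. arXiv:2303.12147.
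- Zhu, A.; Jin, P.; and Tang, Y. 2022. Approximation capabilities of measure-preserving neural networks. *Neural Networks* 147. arXiv:2106.10911.

## Appendix A: Proof of Theorem 2

Throughout, $N\ge4$, $|A|$ is the Lebesgue measure of a set $A$, and $C$ denotes constants depending only on $N$. Let $\Omega'$ be the open ball of radius $2$.

The closed form $\iota_Y\mathrm dx$ is exact on a ball slightly larger than $\Omega$. By cutting off a primitive, we may assume that $Y$ is divergence-free on $\mathbb R^N$ and has compact support in $\Omega'$. We write $\phi^t$ for its flow. A *periodic point* is never taken to be stationary.

### Small balls that meet most orbits

**Lemma 2.** *$Y$ is a uniform limit of smooth divergence-free fields that vanish outside $\Omega'$ and whose periodic points have measure zero.*

*Proof.* Among the smooth divergence-free fields with compact support in $\Omega'$, choose a uniformly dense sequence $Z_1,Z_2,\dots$. Choose $a_k>0$ so small that

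$$Y_v=Y+\sum_kv_kZ_k$$

converges in $C^\infty$ and is as close to $Y$ as desired whenever $|v_k|\le a_k$. Give $v$ the product of the uniform probability measures, and write $\phi_v^t$ for the flow of $Y_v$.

Fix $x$, and suppose that it is periodic for $Y_v$ with least period $t$. The derivative of $\phi_v^t(x)$ under a perturbation $Z$ of the field is

$$V(Z)=\int_0^tD\phi_v^{t-s}\,Z(\phi_v^s(x))\,\mathrm ds .$$

Take a flow-box chart $\xi$ in $\Omega'$, away from $x$, in which $Y_v=\partial_1$ and the orbit is the $\xi_1$-axis. Write $\mathrm dx=\sigma\,\mathrm d\xi$ with $\sigma>0$. Let $b=\xi_3\chi$, where $\chi\ge0$ is a bump function with $\chi(0)>0$. The field

$$Z=\sigma^{-1}\big((\partial_3b)\,\partial_2-(\partial_2b)\,\partial_3\big)$$

is divergence-free and equals $\sigma^{-1}\chi\,\partial_2$ on the axis. Hence $V(Z)$ and $Y_v(x)$ are linearly independent. By density, the same holds for some $V(Z_k)$.

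Thus $v$ belongs to some $P_k$, where $P_k$ is the set of parameters for which $\phi_v^t(x)=x$ has a solution $t>0$ with linearly independent derivatives in $t$ and $v_k$. When the other parameters are fixed, such solutions $(t,v_k)$ are isolated. So the $\sigma$-compact set $P_k$ meets each line in the $v_k$ direction in a countable set, and has probability zero.

Therefore each $x$ is periodic with probability zero. By Fubini's theorem, almost every $Y_v$ has the required property. ∎

From now on, we assume that the periodic points of $Y$ have measure zero. Write $x=(y,z)\in\mathbb R^{N-1}\times\mathbb R$.

**Lemma 3.** *For every $\delta>0$, there are $r>0$, finitely many points $x_j=(y_j,z_j)$, and a set $E\subset\Omega$ with $|E|\le3\delta$ such that:*

1. *the cylinders $\{|y-y_j|\le3r\}$ are pairwise disjoint, and $E$ contains their intersections with $\Omega$;*
2. *if $x\in\Omega\setminus E$ and $|Y(x)|>\delta$, the orbit of $x$ meets one of the open balls $B(x_j,r)$.*

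*Proof.* Let $T$ be large, to be fixed below. Put $A=\{x\in\Omega:|Y(x)|>\delta\}$ and

$$A_r=\{x\in A:\ |\phi^t(x)-x|\ge2r\ \text{ for all }t\in[4r/\delta,T]\}.$$

For $x\in A$, we have $|\phi^t(x)-x|\ge\delta t/2$ on some interval $[0,t_1]$. If $x$ is not periodic, the distance has a positive lower bound on $[t_1,T]$. So almost every point of $A$ lies in $A_r$ for all small $r$. Fix $r\le1$ with $|A\setminus A_r|\le\delta$.

Suppose that $x_1,\dots,x_j$ have been chosen. Let $I_j$ be the invariant set of points in $\Omega'$ whose orbits miss the balls $B(x_i,r)$, $i\le j$. Let $K_j$ be the union of the cylinders $\{|y-y_i|<7r\}$, $i\le j$, and put

$$R_j=(A_r\cap I_j)\setminus K_j .$$

Stop if $|R_j|\le\delta$. Otherwise, averaging over centers in $\Omega'$ gives a point $x_{j+1}$ such that $P=R_j\cap B(x_{j+1},r)$ has measure at least $2^{-N}\delta r^N$. Since this ball meets $R_j$, we have $|y_{j+1}-y_i|>6r$ for all $i\le j$.

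By the definition of $A_r$, the sets $\phi^{4kr/\delta}(P)$, for integers $0\le k\le\delta T/(4r)$, are pairwise disjoint. They have equal volume and lie in $I_j\setminus I_{j+1}$. Hence

$$|I_j|-|I_{j+1}|\ge2^{-N-2}\delta^2Tr^{N-1}.$$

The process therefore stops after $n\le C/(\delta^2Tr^{N-1})$ steps, and

$$|K_n\cap\Omega|\le Cnr^{N-1}\le C/(\delta^2T).$$

We fix $T$ at the outset so that this is at most $\delta$. Take $E=(A\setminus A_r)\cup(K_n\cap\Omega)\cup R_n$. ∎

### Channels to the exterior

The channels are built from a map that stretches without bound but whose adjugate stays bounded.

**Lemma 4.** *There is a smooth map $\Psi:\mathbb R^N\to\mathbb R^N$ such that:*

1. *$\Psi$ is the identity on $\{|y|\ge3\}$ and maps $\{|y|<3\}$ into itself;*
2. *its image misses the open unit ball;*
3. *$\det D\Psi\ge0$, and $\operatorname{adj}D\Psi$ is bounded.*

*Proof.* Choose a smooth function $w\ge-3$ on $\{|y|<2\}$, with $w=-3$ for $|y|\le1$ and $w\to\infty$ as $|y|\to2$. Choose a smooth $\mu$ with $0\le\mu'\le1$, $\mu(s)=0$ for $s\le0$, and $\mu(s)=s-1$ for $s\ge2$. Define

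$$\Psi_1(y,z)=(y,\zeta),\qquad \zeta=\begin{cases}z-\mu(z-w(y)),&|y|<2,\\ z,&|y|\ge2.\end{cases}$$

This map is smooth, and $\det D\Psi_1=\partial_z\zeta\ge0$. For $|y|<2$, we have $\min(z,w)\le\zeta\le w+1$. In particular, $\zeta\le-2$ for $|y|\le1$, so the image of $\Psi_1$ misses the unit ball.

Next, let $b:\mathbb R\to[0,1]$ be smooth, with $b=0$ for $z\le1$ and $b=1$ for $z\ge2$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. Define

$$\Psi_2(y,z)=\big((1-b(z)\chi(|y|))\,y,\ z\big).$$

Its derivative is bounded. Its determinant is nonnegative, because the factor multiplying $y$ is nonnegative and nondecreasing in $|y|$. It preserves $z$ and is the identity for $z\le1$, so it maps no new point into the unit ball.

Put $\Psi=\Psi_2\circ\Psi_1$. Only the bound on the adjugate remains, and there are three cases.

- If $|y|\ge2$ or $z\le w(y)$, then $D\Psi_1=I$.
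- If $z>w(y)$ and $w(y)\le3$, then $D\Psi_1$ is bounded, because $\{w\le3\}$ is compact.
- If $z>w(y)>3$, then $\zeta>3$, and $\Psi=(0,\zeta)$ near the point. Thus $D\Psi$ has rank at most one and $\operatorname{adj}D\Psi=0$. ∎

**Lemma 5.** *For every $\varepsilon>0$, there is a bounded smooth divergence-free field $Y'$ on $\mathbb R^N$ with*

$$\|Y-Y'\|_p<\varepsilon,\qquad\|Y'\|_{L^p(E^+)}<\varepsilon,$$

*where $E^+$ is the set of points whose forward $Y'$-orbit stays in $\overline\Omega$.*

*Proof.* Apply Lemma 3. In the $j$th cylinder, use the map of Lemma 4, translated to $x_j$ and scaled by $r$. Outside the cylinders, use the identity. We denote the resulting smooth map again by $\Psi$. Its image misses every $B(x_j,r)$, and scaling does not change the bound on its adjugate. Put

$$Y'=\operatorname{adj}(D\Psi)\,Y\circ\Psi .$$

By (2), $Y'$ is divergence-free. It equals $Y$ outside the cylinders, and $|Y'|\le C\sup|Y|$. Hence

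$$\|Y-Y'\|_p\le C\sup|Y|\,(3\delta)^{1/p}.$$

Since $D\Psi\,Y'=\det(D\Psi)\,Y\circ\Psi$, every $Y'$-orbit $x(t)$ satisfies

$$
\Psi(x(t))=\phi^{s(t)}\big(\Psi(x(0))\big),\qquad s(t)=\int_0^t\det D\Psi(x(t'))\,\mathrm dt'. \tag{4}
$$

By Poincaré recurrence, almost every $x\in E^+\setminus E$ is forward recurrent for both $Y'$ and $Y$. Fix such an $x$ in $\Omega$. The map $\Psi$ is the identity near $x$, and $Y'$ is bounded. So each return close to $x$ adds a fixed positive amount to the nondecreasing function $s$. Thus $s(t)\to\infty$.

By (4), the forward $Y$-orbit of $x$ lies in the image of $\Psi$ and misses all the balls. Since $x$ is $Y$-recurrent and the balls are open, its whole $Y$-orbit misses them. Lemma 3 now gives $|Y'(x)|=|Y(x)|\le\delta$. Therefore

$$\|Y'\|_{L^p(E^+)}\le\delta|\Omega|^{1/p}+C\sup|Y|\,(3\delta)^{1/p}.$$

Take $\delta$ small. ∎

### Straightening the orbits

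Let $\mathbb D$ be a closed $(N-1)$-dimensional disc. A *tube* is an orientation-preserving embedding $[0,1]\times\mathbb D\to\overline\Omega$ that meets $\partial\Omega$ transversally, exactly along $\{0,1\}\times\mathbb D$. We use the following standard consequence of general position, the uniqueness of tubular neighborhoods, and isotopy extension (Hirsch 1976).

**Lemma 6.** *For $N\ge4$, any two ordered families of $m$ disjoint tubes are related, as parametrized tubes, by an orientation-preserving diffeomorphism of $\overline\Omega$.*

*Proof.* An ambient isotopy makes the two families of core arcs agree near their endpoints. Join the families by a homotopy fixed near the endpoints. A generic one-parameter family of arcs has no double points or singular points when $N>3$, so we may take this homotopy to be an isotopy.

Once the cores agree, shrinking the tubes reduces the problem to their normal framings. Two positively oriented framings over an interval are homotopic, since their values at the ends are free to move. The resulting isotopy of tubes extends to $\overline\Omega$. ∎

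*Proof of Theorem 2.* Since $\rho$ is bounded below, it suffices to approximate $Y$ in $L^p$ by fields $\rho(Du)^{-1}e_1$ with $\det Du=\rho$. Take $Y'$ from Lemma 5, with flow $\psi^t$.

*Selecting the tubes.* Let $U\subset\partial\Omega$ be the set of points where the orbit enters $\Omega$ transversally and next meets $\partial\Omega$ transversally, after a finite time $\ell$. The set $U$ is open, and $\ell$ is smooth on it. Let $O$ be the union of these orbit segments.

We claim that $O$ contains almost every point of $\Omega\setminus E^+$. By Poincaré recurrence, almost every point whose backward orbit stays in $\overline\Omega$ also lies in $E^+$. Also, the points on orbits tangent to $\partial\Omega$ are the critical values of the map

$$\mathbb R\times\partial\Omega\to\mathbb R^N,\qquad(t,x)\mapsto\psi^t(x).$$

They have measure zero by Sard's theorem. This proves the claim.

By Vitali's covering theorem and dominated convergence, we can choose disjoint closed discs $D_1,\dots,D_m\subset U$ and a smooth cutoff $\eta$ with the following properties. The cutoff takes values in $[0,1]$ and is supported in the interiors of the discs. When it is extended as a constant along orbit segments, and by zero elsewhere, we have $\|(1-\eta)Y'\|_{L^p(O)}<\varepsilon$. Consequently,

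$$\|Y-\eta Y'\|_p<3\varepsilon .$$

*Choosing the coordinates.* After orienting each $D_i$ suitably, the maps $(s,x)\mapsto\psi^{s\ell(x)}(x)$ on $[0,1]\times D_i$ are disjoint tubes. Now write points of $\overline\Omega$ as $(t,y)\in\mathbb R\times\mathbb R^{N-1}$. By Lemma 6, an orientation-preserving diffeomorphism $g$ of $\overline\Omega$ sends these tubes to

$$\overline\Omega\cap(\mathbb R\times D_i'),$$

where the $D_i'$ are disjoint discs in the open unit ball of $\mathbb R^{N-1}$. It sends each orbit segment to a chord in the positive $t$ direction. We use $(t,y)=g(x)$ as coordinates.

On the $i$th tube, the form $\iota_{Y'}\mathrm dx$ is closed and annihilates $\partial_t$. It therefore equals $f_i(y)\,\mathrm dy$, where $\mathrm dy=\mathrm dy_1\wedge\dots\wedge\mathrm dy_{N-1}$ and $f_i>0$.

For $\sigma>0$, define the smooth positive function

$$f=\sigma+\sum_i\eta f_i\qquad\text{on }\mathbb R^{N-1},$$

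where the $i$th term is extended by zero outside $D_i'$. Define $Y_\sigma$ by $\iota_{Y_\sigma}\mathrm dx=f(y)\,\mathrm dy$. Then $Y_\sigma=\eta Y'+\sigma W$ for a fixed smooth field $W$ on $\overline\Omega$. Hence $\|Y-Y_\sigma\|_p<3\varepsilon$ for small $\sigma$.

In our coordinates, $Y_\sigma/\rho=a(t,y)\,\partial_t$ with $a>0$. Put

$$u=\Big(\int_0^t\frac{\mathrm ds}{a(s,y)},\ \int_0^{y_1}f(s,y_2,\dots,y_{N-1})\,\mathrm ds,\ y_2,\dots,y_{N-1}\Big).$$

The last $N-1$ components determine $y$, and the first is strictly increasing in $t$. The derivative is invertible, so $u$ is a smooth embedding. By construction, $Du\,(Y_\sigma/\rho)=e_1$.

Finally, contracting $u^*\mathrm dx$ with $Y_\sigma/\rho$ gives $f(y)\,\mathrm dy$, and so does contracting $\rho\,\mathrm dx$. Since the field never vanishes, $\det Du=\rho$. Thus $Y_\sigma=\rho(Du)^{-1}e_1$, as required. ∎

## Appendix B: Proofs of Theorem 4 and Corollary 1

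**Lemma 7.** *Let $\theta:\Omega\to[0,1]$ be measurable and $J\in L^p(\Omega;\mathbb R^N)$. There are indicator functions $\chi_n$ converging weakly-$*$ to $\theta$, and divergence-free fields $Z_n\in L^p$, such that*

$$\|Z_n-(\chi_n-\theta)J\|_p\to0 .$$

*Proof.* First suppose that $\theta$ and $J$ are constant on a cube $Q\subset\Omega$. Choose a unit vector $k\perp J$. Let $\chi$ be the $1$-periodic extension of the indicator of $[0,\theta)$, and let $\Gamma$ be a periodic primitive of $\chi-\theta$. For a cutoff $\eta\in C_c^\infty(Q)$ with values in $[0,1]$, put

$$\chi_n=\chi(nk\cdot x),\qquad b_n=n^{-1}\eta\,\Gamma(nk\cdot x),\qquad Z_n=(k\cdot\nabla b_n)J-(J\cdot\nabla b_n)k .$$

The field $Z_n$ is divergence-free, has compact support in $Q$, and equals $\eta(\chi_n-\theta)J+O(1/n)$. Letting $\eta$ tend to $1$ sufficiently slowly proves the statement on $Q$.

Adding these fields treats the case where $\theta$ and $J$ are constant on finitely many disjoint cubes and vanish elsewhere. In general, approximate $\theta$ in measure and $J$ in $L^p$ by such functions. The resulting change in $(\chi_n-\theta)J$ is small in $L^p$, uniformly in $\chi_n$. A diagonal sequence completes the proof. ∎

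*Proof of Theorem 4.* Let $X'\in\mathcal M_\kappa$ have density $\rho$, and let $f\in W^{1,q}_0(\Omega)$. Young's inequality gives

$$|X-X'|^p\ge p\rho\,(X-X')\cdot\nabla f-(p-1)\rho^q|\nabla f|^q .$$

The term $\rho X'\cdot\nabla f$ has integral zero by Lemma 1. What remains is concave in $\rho$, so its minimum over $[1,\kappa]$ is attained at an endpoint. This proves the inequality "$\ge$" in (3).

For the converse, let $\theta:\Omega\to[0,1]$ be measurable. Put $m_s=1-\theta+\theta\kappa^s$ and

$$\Phi(\theta,f)=\int_\Omega\big(p\,m_1X\cdot\nabla f-(p-1)m_q|\nabla f|^q\big)\,\mathrm dx .$$

The right-hand side of (3) is $\sup_f\min_\theta\Phi$. The set of functions $\theta$ is convex and weakly-$*$ compact. The functional is affine and weakly-$*$ continuous in $\theta$, and concave and continuous in $f$. By the minimax theorem (Sion 1958),

$$\sup_f\min_\theta\Phi=\min_\theta\sup_f\Phi .$$

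Fix a minimizing $\theta$. Since $m_q\ge1$, the supremum over $f$ is attained. For a maximizer $f$, put $F=|\nabla f|^{q-2}\nabla f\in L^p$. The Euler–Lagrange equation states that

$$\overline Y=m_1X-m_qF$$

is divergence-free. Testing it with $f$ shows that $\Phi(\theta,f)=\int_\Omega m_q|F|^p\,\mathrm dx$.

Apply Lemma 7 with $J=(\kappa-1)X-(\kappa^q-1)F$. Put

$$\rho_n=1+(\kappa-1)\chi_n,\qquad X_n=(\overline Y+Z_n)/\rho_n\in\mathcal L_\kappa .$$

Because $\chi_n$ takes only the values $0$ and $1$,

$$\overline Y+(\chi_n-\theta)J=\rho_nX-\rho_n^qF .$$

Hence $X-X_n=\rho_n^{q-1}F+o(1)$ in $L^p$. Since $\rho_n^q$ converges weakly-$*$ to $m_q$,

$$\|X-X_n\|_p^p\to\int_\Omega m_q|F|^p\,\mathrm dx .$$

By Theorem 3, each $X_n$ lies in the closure of $\mathcal M_\kappa$. This proves "$\le$". ∎

*Proof of Corollary 1.* For constant $\theta$ and each vector $X$,

$$
\sup_{\xi\in\mathbb R^N}\big(p\,m_1X\cdot\xi-(p-1)m_q|\xi|^q\big)=\big(m_1/m_q^{1/q}\big)^p|X|^p. \tag{5}
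$$

Choose the $\theta$ that attains $c_p(\kappa)$. Then (3) and (5) give the upper bound.

For $X=-x$, take $f=\lambda(1-|x|^p)/p$ with $\lambda\ge0$. Then $\nabla f=\lambda|X|^{p-2}X$, and the integral in (3) equals

$$\|X\|_p^p\,\min_{0\le\theta\le1}\big(p\,m_1\lambda-(p-1)m_q\lambda^q\big).$$

By the minimax theorem and (5), its supremum over $\lambda$ is $c_p(\kappa)^p\|X\|_p^p$. This proves equality.

Next, $m_q\le\kappa^{q-1}m_1$ and $m_1\ge1$ give $c_p(\kappa)\ge\kappa^{-1/p}$. Taking $\theta=1/\kappa$ gives $c_p(\kappa)\le2\kappa^{-1/p}$. For $p=2$, the minimum is attained at $\theta=1/(\kappa+1)$, where $m_1=2\kappa/(\kappa+1)$ and $m_2=\kappa$. Density follows by letting $\kappa\to\infty$ and applying Theorem 3. ∎

## Appendix C: Proofs of Other Theorems

**Proof of Theorem 5.** Equation (1) is equivalent to

$$B\,X_{u,H}=\nabla H,\qquad B=(Du)^\top S^{-1}Du .$$

The entries of $B$ are sums of $2\times2$ minors of $Du$.

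Suppose that $X_n=X_{u_n,H_n}\in\mathcal C_\Lambda$ converges to $X$ in $L^p$. Subtract constants from the $u_n$ and pass to a subsequence. We may then assume that $u_n\to u$ weakly-$*$ in $W^{1,\infty}$ and that all the determinants have the same sign.

Under this convergence, all minors converge weakly-$*$ in $L^\infty$ (Ball 1977). Hence $|\det Du|\ge1$ and $B_n\to B$ weakly-$*$. It follows that $\nabla H_n=B_nX_n\to BX$ weakly in $L^p$. So $BX=\nabla H$ for some $H\in W^{1,p}(\Omega)$, which proves the first assertion.

Now let $X=Ax$ with $A=\operatorname{diag}(N-1,-1,\dots,-1)$. This field is divergence-free, so it lies in the closure of $\mathcal M_1$. Suppose that it is also a limit of fields in $\mathcal C_\Lambda$.

The bounded two-form with matrix $B$ is closed, and its contraction with $X$ is exact. By Cartan's formula, its Lie derivative along $X$ vanishes as a distribution. For $i,j\ge2$, this says that $X\cdot\nabla B_{ij}=2B_{ij}$. Hence, for each $t>0$,

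$$B_{ij}(x)=e^{-2t}B_{ij}(e^{tA}x)$$

almost everywhere on

$$\{|x|<1/2,\ |x_1|<e^{-(N-1)t}/2\}.$$

This set has positive measure, and its orbits stay in $\Omega$ up to time $t$.

For $M\ge2$, each term of the Pfaffian of $B$ contains an entry with $i,j\ge2$. The Pfaffian is therefore $O(e^{-2t})$ on this set. For large $t$, this contradicts $|\operatorname{Pf}B|=|\det Du|\ge1$. ∎

**Proof of Theorem 6.** We use two facts from Conley (1978). First, the index is constant along a continuous family of flows with a common isolating neighborhood. Second, the index of a hyperbolic periodic orbit is nontrivial, while that of the empty set is trivial.

Choose a compact isolating neighborhood $K\subset\Omega$ of the orbit on which $X$ does not vanish. By compactness and Gronwall's inequality, there is $\delta>0$ with the following property: every smooth field at uniform distance less than $\delta$ from $X$ is nonzero on $K$ and has $K$ as an isolating neighborhood. Continuation along a straight line shows that each such field has a complete orbit in $K$.

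Suppose that $\|X-G\nabla H\|_\infty<\delta$. Then $\nabla H\ne0$ on $K$. For small $s>0$, the field

$$V=G\nabla H-s\nabla H$$

is still within $\delta$ of $X$. However,

$$V\cdot\nabla H\le-s\min_K|\nabla H|^2<0\qquad\text{on }K,$$

so no orbit of $V$ stays in $K$. This is a contradiction.

For a divergence-free example, use polar coordinates $(r,\vartheta)$ in the first two variables, and put $I=r^2/2$. Near the circle $\{I=1/8,\ x_3=\dots=x_N=0\}$, define

$$\dot\vartheta=1,\qquad \dot I=(N-2)(I-1/8),\qquad \dot x_j=-x_j\quad(j\ge3).$$

This field is divergence-free, and the circle is a hyperbolic periodic orbit. Its flux form is exact on a tubular neighborhood of the circle, since $N-1>1$. Cutting off a primitive extends it to a divergence-free field on $\Omega$. ∎
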